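\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{props}{\textbf{Proposition}}
\newtheorem{defin}{\textbf{Definition}}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{cor}{\textbf{Corollary}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Nf}{N_{\mathrm f}}
\newcommand{\nf}{n_{\mathrm f}}
\newcommand{\yf}{y_{\mathrm f}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Er}{E_{\mathrm r}}
\newcommand{\I}{\mathcal I}
\newcommand{\Var}{\operatorname{Var}}
\newenvironment{pf}{\par\noindent\textbf{Proof.}\ }{\hfill$\blacksquare$\par\medskip}

\title{\LARGE\bf Tracking an Unstable Scalar State over a Gaussian Channel with Noisy Feedback of the Estimate: A Fractional Power Law above the Critical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
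The state of a scalar Gauss--Markov system with pole $|a|>1$ is sent over a Gaussian channel with signal-to-noise ratio $S$, under a per-symbol constraint on the expected power. The transmitter sees the receiver's estimate through Gaussian noise of variance $\Nf$. We ask how the least long-run mean square error depends on $\Nf$. It is finite exactly when $S>a^2-1$. With a linear decoder it is at least $(a^2-1)\Nf$. With unrestricted maps, and for $a^2-1<S\le 4a^2(a^2-1)/(2a^2-1)$, we prove that it equals $\Nf^{\gamma+o(1)}$ as $\Nf\to\infty$, where
\[
\gamma=1-\frac{\Esp}{2\ln|a|}\in\left(\tfrac12,1\right)
\]
and $\Esp$ is Shannon's sphere-packing exponent at rate $\ln|a|$. This is the range in which $\ln|a|$ is at least the critical rate of the channel. It covers the first 3 to 6 dB above the minimum power. For larger $S$ we obtain upper and lower bounds on the exponent that need not agree, but the exponent is always below one. Linear schemes, which had been stated to be optimal for this model, therefore lose an unbounded factor as $\Nf$ grows.
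\end{abstract}

\section*{Notation}
\begin{tabular}{ll}
$x^t$, $j^k$ & $(x(0),\dots,x(t))$ and $(j_1,\dots,j_k)$.\\
$x_\I$ & The vector $(x(t))_{t\in\I}$.\\
$[u]$ & The integer $\lfloor u+\frac12\rfloor$, so that $[i+u]=i+[u]$ for integers $i$.\\
$|\cdot|$ & Absolute value or Euclidean norm.\\
$\E$, $\Pr$ & Expectation and probability.\\
$H$, $h$, $I$, $\mathrm{KL}$ & Entropy, differential entropy, mutual information and divergence, in nats.\\
$K$ & A constant, changing between lines, that does not depend on $\Nf$, on the\\
& horizon, on time indices, or on the lengths $\ell$ and $d$.\\
$K_0$ & A constant of this kind that does not depend on the frame length $m$ either.
\end{tabular}

\section{Introduction}
\subsection{Background}
A sensor that reports to a remote estimator may have no return link and still be able to watch the estimator. For example, it may measure the position of a follower that moves according to the estimate. Gattami \cite{gattami} gave a model for this situation. The state of
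\[
x(t+1)=ax(t)+bw(t)
\]
is encoded causally and sent over a Gaussian channel. The receiver forms an estimate $\hat x(t)$, and the transmitter observes $\hat x(t)$ in white Gaussian noise of variance $\Nf$.

This return link has no power budget of its own. The transmitter knows $x(t)$, so the useful part of the returned signal is the estimation error. The better the receiver does, the less the transmitter learns.

We ask how the optimal error depends on $\Nf$ when $|a|>1$. A natural guess is that it is proportional to $\Nf$. The transmitter cannot see an error much smaller than $\sqrt{\Nf}$, and the dynamics inflate every uncorrected error until it reaches that size. We show that the guess is a valid lower bound for linear decoders and is false in general.

\subsection{Previous work}
With noiseless feedback of the channel output, a linear scheme is optimal \cite{bansal}, and the error is bounded exactly when $\ln|a|$ is below capacity \cite{tatikonda,gattami}. Vector versions are treated in \cite{han}. For noisy feedback of the estimate, \cite[Theorem 5]{gattami} gives a linear scheme and states that it is optimal. The argument there minimizes the error one step at a time, which does not settle optimality over a horizon.

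Sahai and Mitter \cite{sm1,sm2} related unstable processes to codes whose error probability decays exponentially with delay. In particular, the mean square error can be kept bounded with no feedback if, at a rate above $\ln|a|$, the exponent of this decay exceeds $2\ln|a|$. Our interest is in the lower powers at which this fails. In \cite{sm1} they also let a controller signal to an observer by moving the plant through distances that exceed a bounded observation noise. In our model, such signalling at every step would cost an error of order $\Nf$.

Without feedback, random tree codes attain the random-coding exponent as a function of delay \cite{forney}. The sphere-packing converse for fixed delay is due to Pinsker \cite{pinsker}. Sahai extended his argument to discrete memoryless channels \cite{sahai1}, and to the infinite-bandwidth Gaussian channel under a hard input constraint \cite{sahai2}.

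For block coding with noisy output feedback, Kim, Lapidoth and Weissman \cite{klw} showed that linear schemes achieve no positive rate, and gave a nonlinear retransmission scheme. Spending high power on rare corrections goes back to Kramer \cite{kramer}, and Martins and Weissman \cite{martins} used rounding to remove bounded feedback noise. We use both ideas. We know of no earlier result on the growth of the optimal error with $\Nf$.

\subsection{Contributions}
Let $S$ be the signal-to-noise ratio of the forward channel, and let $D(\Nf)$ be the least long-run mean square error. Our main result concerns the range
\begin{equation}\label{range}
a^2-1<S\le S_{\mathrm c}:=\frac{4a^2(a^2-1)}{2a^2-1}.
\end{equation}
Let $\lambda$ be the unique solution in $(0,a^{-2})$ of
\begin{equation}\label{lambda}
S(1-\lambda)(1-\lambda a^2)=a^2-1 .
\end{equation}
We prove that, under (\ref{range}),
\begin{equation}\label{gamma}
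\lim_{\Nf\to\infty}\frac{\ln D(\Nf)}{\ln \Nf}
=\gamma:=1-\frac{1}{4\ln|a|}\left(\lambda S+\ln\frac{1-\lambda a^2}{1-\lambda}\right).
\end{equation}

The formula has a simple reading. A mistake of unit size stays hidden from the transmitter for about $d=\ln\sqrt{\Nf}/\ln|a|$ steps. During that time only forward error correction can remove it, and this fails with probability about $e^{-d\Esp}$. A mistake that survives costs about $\Nf$ before it is seen and repaired. The product $\Nf e^{-d\Esp}$ is $\Nf^\gamma$.

The upper bound comes from a tree code combined with an integer-valued correction loop. The lower bound has two obstacles to overcome. First, the receiver may distort its estimate on purpose in order to signal. Second, the power is limited only in expectation, so errors might occur only in windows of high energy, where Pinsker's change of measure is too expensive. We use a change of measure whose cost depends on the number of source paths in a window and not on their energy.

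We also show that $D(\Nf)$ is finite exactly when $S>a^2-1$, that it then grows at most like a power of $\Nf$ below one, and that linear decoders have long-run error at least $(a^2-1)\Nf$. For $S>S_{\mathrm c}$ we do not determine the exponent in general.

\section{Preliminaries}
Throughout, $|a|>1$ and $R=\ln|a|$. We regard the classical exponents of the Gaussian channel at rate $R$ \cite{shannon}, \cite[Section 7.4]{gallager} as functions of $S$. Only the following formulas are used.

\begin{defin}
For $S>a^2-1$, with $\lambda$ given by (\ref{lambda}), the sphere-packing exponent is
\[
\Esp(S)=\frac12\left(\lambda S+\ln\frac{1-\lambda a^2}{1-\lambda}\right).
\]
\end{defin}

\begin{defin}
The random-coding exponent is $\Er(S)=\sup\{E_0(\rho,\theta,S)-\rho R\}$, where the supremum is over $0<\rho\le1$ and $0\le\theta<1$, and
\[
E_0(\rho,\theta,S)=\frac12\left((1+\rho)\theta+\ln(1-\theta)+\rho\ln\Big(1-\theta+\frac{S}{1+\rho}\Big)\right).
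\]
\end{defin}

\begin{props}\label{exps}
The function $\Esp$ is continuous, positive and increasing, and
\begin{equation}\label{integral}
\Esp(S)=\frac12\int_1^{a^2}\frac{\lambda^2 s}{(1-\lambda s)^2}\,ds .
\end{equation}
Under (\ref{range}) we have $\Er(S)\ge\Esp(S)$ and $\Esp(S)<R$. Moreover, $\Er(S)>0$ for all $S>a^2-1$.
\end{props}
\begin{pf}
The integrand has the antiderivative $(1-\lambda s)^{-1}+\ln(1-\lambda s)$, which gives (\ref{integral}). The first claims follow because $\lambda$ increases continuously with $S$.

The condition $S\le S_{\mathrm c}$ means $\lambda a^2\le\frac12$. Take
\[
\rho=\frac{\lambda a^2}{1-\lambda a^2}\le1,\qquad 1-\theta=\frac{1-\lambda a^2}{1-\lambda}.
\]
Then $(1+\rho)\theta=\lambda S$ and $1-\theta+S/(1+\rho)=a^2$, so $E_0-\rho R=\Esp(S)$. With $v=2a^2-1>1$ we have $2\Esp(S_{\mathrm c})=2R+1-v^{-1}-\ln v<2R$. The last claim holds because $\Er$ is nondecreasing.
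\end{pf}

\begin{props}[Entropy power inequality]\label{epi}
Let $X\in\mathbb R^d$ have finite entropy and finite variance, and let $G\sim\mathcal N(0,\sigma^2I)$ be independent of $X$. Then
\[
e^{2h(X+G)/d}\ge e^{2h(X)/d}+2\pi e\sigma^2 .
\]
The same holds with both entropies conditioned on $Y$, if $G$ is independent of $(X,Y)$.
\end{props}
\begin{pf}
This is \cite[Theorem 17.7.3]{cover}. The conditional form follows from the convexity of $u\mapsto\ln(e^u+c)$.
\end{pf}

\begin{props}[Gaussian Poincar\'e inequality]\label{poincare}
If $G\sim\mathcal N(0,\tau I)$ and $f$ is continuously differentiable with bounded gradient, then $\Var f(G)\le\tau\,\E|\nabla f(G)|^2$.
\end{props}
\begin{pf}
This is \cite[Theorem 3.20]{blm}, rescaled.
\end{pf}

\begin{props}\label{hell}
For probability measures $\mu,\mu'$ and any event $F$, we have $\mu'(F)\le2\mu(F)+2\,\mathrm{KL}(\mu\|\mu')$.
\end{props}
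\begin{pf}
Their densities satisfy $p'\le2p+2(\sqrt p-\sqrt{p'})^2$, and $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(\mu\|\mu')$ by \cite[Lemma 2.4]{tsybakov}.
\end{pf}

\begin{props}[Fano's inequality for lists]\label{fano}
Suppose that $J$ takes at most $M$ values, and that a list of at most $M'$ values computed from $Y$ misses $J$ with probability $p$. Then $H(J|Y)\le\ln(2M')+p\ln M$.
\end{props}
\begin{pf}
Condition on whether the list contains $J$. This costs at most $\ln2$.
\end{pf}

\section{Problem Formulation}
We use the model of \cite{gattami} with feedback of the estimate. The source is
\[
x(t+1)=ax(t)+bw(t),\qquad x(0)\sim\mathcal N(0,V_0),
\]
with $|a|>1$, $b\ne0$ and $V_0\ge0$. We set $y(0)=\yf(0)=0$. For $t\ge1$,
\begin{equation}\label{model}
\begin{aligned}
z(t)&=g_t(x^t,\yf^{t-1}), &\qquad y(t)&=z(t)+n(t),\\
\hat x(t)&=f_t(y^{t-1}), & \yf(t)&=\hat x(t)+\nf(t).
\end{aligned}
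\end{equation}
The processes $w$, $n$ and $\nf$ are white and Gaussian, with zero mean and variances $1$, $N>0$ and $\Nf>0$. They are independent of each other and of $x(0)$. The encoders $g_t$ and decoders $f_t$ are arbitrary measurable maps. A scheme is \emph{admissible} if $\E z(t)^2\le P$ for every $t$. We write $S=P/N$ and $\tilde x(t)=x(t)-\hat x(t)$.

\begin{problem}
Let
\[
D_T(\Nf)=\inf\frac1T\sum_{t=1}^T\E\tilde x(t)^2,\qquad D(\Nf)=\limsup_{T\to\infty}D_T(\Nf),
\]
where the infimum is over admissible schemes. With $a,b,V_0,P$ and $N$ fixed, determine the growth of $D(\Nf)$ as $\Nf\to\infty$.
\end{problem}

Our upper bounds hold for one scheme at all times, and our lower bounds hold for $\liminf_T D_T$. The choice of long-run criterion therefore does not affect the results.

\section{Main Results}

\subsection{A Tree Code with Integer Corrections}
Fix an even integer $m$, and put $A=a^m=e^{mR}$ and $X_k=x(km)$. Describe the source by the integers
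\[
q_k=[X_k],\qquad j_k=q_k-[Aq_{k-1}]\qquad(k\ge1),
\]
with $q_k=j_k=0$ for $k\le0$. \emph{Frame} $k\ge1$ consists of the times $km,\dots,km+m-1$. Its first $m-1$ symbols carry a vector $c(j^k)$ that does not depend on the feedback.

The next lemma adapts the random tree code bound \cite{forney,sm1} to unbounded digits, deterministic codes and a per-symbol power constraint.

\begin{lemma}\label{tree}
Let $S>a^2-1$ and $0<E<\Er(S)$. For every sufficiently large even $m$ there is a deterministic map $c$ with the following properties. Each coordinate of each $c(j^k)$ has second moment at most $P$. From the corresponding outputs in frames $1,\dots,k$, the receiver can compute integers $\hat j_{i|k}$ such that
\begin{equation}\label{digit}
\E|\hat j_{i|k}-j_i|^2\le Ke^{-(k-i)mE},\qquad1\le i\le k .
\end{equation}
\end{lemma}

The last symbol of each frame is used for corrections. Fix a depth $\ell\ge1$. After frame $k$ the receiver holds an integer $r_k$, which is its value for $q_{k-\ell}$. It rebuilds the present state from $r_k$ and its estimates of the last $\ell$ digits. For $k\ge1$ the encoder $\mathbf G$ and the decoder $\mathbf F$ are
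\begin{equation}\label{enc}
\mathbf G:\quad\left\{
\begin{aligned}
&u_{k-1}=\big[A^{-\ell-1}(\yf(km)-Aq_{k-1})\big],\\
&(z(km),\dots,z(km+m-1))=(c(j^k),\ \ell u_{k-1}),
\end{aligned}\right.
\end{equation}
\begin{equation}\label{dec}
\mathbf F:\quad\left\{
\begin{aligned}
&\hat u_{k-1}=[y(km+m-1)/\ell],\\
&r_k=[A(r_{k-1}-\hat u_{k-1})]+\hat j_{k-\ell|k},\\
&\hat q_{k-\ell|k}=r_k,\qquad \hat q_{i|k}=[A\hat q_{i-1|k}]+\hat j_{i|k}\quad(k-\ell<i\le k),\\
&\hat x(t)=a^{t-km}\hat q_{k|k}\quad\text{for $t$ in frame $k+1$}.
\end{aligned}\right.
\end{equation}
The initial values are $r_0=\hat q_{0|0}=0$ and $\hat j_{i|k}=0$ for $i\le0$, with $z(t)=0$ for $t<m$ and $\hat x(t)=0$ for $t<2m$.

An error in $r_k$ appears in the estimate multiplied by about $A^{\ell+1}$. If this factor is well above $\sqrt{\Nf}$, then $u_k$ usually equals that error exactly, and the correction leaves no residue to grow.

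\begin{theorem}\label{upper}
Let $S>a^2-1$ and $\beta>\max\{0,\,1-\Er(S)/(2R)\}$. There are $m$, $c$ and $K$ such that, for every $\Nf>0$ and a suitable depth $\ell$, the scheme (\ref{enc})--(\ref{dec}) is admissible and
\[
\sup_t\E\tilde x(t)^2\le K(1+\Nf)^\beta .
\]
In particular, this holds for some $\beta<1$.
\end{theorem}
\begin{pf}
The lemma and the theorem are proved in the Appendix.
\end{pf}

\subsection{A Lower Bound for All Schemes}

\begin{theorem}\label{lower}
Let $S>a^2-1$ and $\beta<1-\Esp(S)/(2R)$. For all sufficiently large $\Nf$,
\[
\liminf_{T\to\infty}D_T(\Nf)\ge\Nf^\beta .
\]
This remains true under the weaker power constraint $\sum_{t=1}^T\E z(t)^2\le TP$.
\end{theorem}
\begin{pf}
The argument is given in the Appendix.
\end{pf}

\subsection{The Exact Exponent}

\begin{theorem}\label{exact}
If $a^2-1<S\le S_{\mathrm c}$, then $D(\Nf)=\Nf^{\gamma+o(1)}$ as $\Nf\to\infty$, where $\gamma=1-\Esp(S)/(2R)$ is the number in (\ref{gamma}). Moreover, $\frac12<\gamma<1$.
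\end{theorem}
\begin{pf}
By Proposition \ref{exps}, $\Er(S)\ge\Esp(S)$ and $0<\Esp(S)<R$. Now combine Theorems \ref{upper} and \ref{lower}.
\end{pf}

For example, $a^2=2$ and $S=8/3$ give $\lambda=1/4$ and $\gamma\approx0.812$. If $|a|\downarrow1$ with $S=s(a^2-1)$ and $1<s<4$ fixed, then
\[
\gamma\to1-\tfrac12(\sqrt s-1)^2 .
\]
The ratio $S_{\mathrm c}/(a^2-1)$ always lies between 2 and 4, which is the range of 3 to 6 dB mentioned in the abstract.

\subsection{Boundedness of the Error}
The feedback noise affects the size of the optimal error but not whether it is finite. The necessity part below is the known condition for noiseless feedback \cite{bansal,tatikonda}.

\begin{cor}
For every $\Nf>0$, we have $D(\Nf)<\infty$ if and only if $S>a^2-1$.
\end{cor}
\begin{pf}
Sufficiency follows from Theorem \ref{upper}. For necessity, let
\[
\Pi_t=(2\pi e)^{-1}e^{2h(x(t)|y^{t-1})}\le\E\tilde x(t)^2 .
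\]
Since $I(x(t);y(t)|y^{t-1})\le\frac12\ln(1+S)$, Proposition \ref{epi} gives $\Pi_{t+1}\ge a^2\Pi_t/(1+S)+b^2$. If $S\le a^2-1$, then $\Pi_t\ge tb^2$.
\end{pf}

\subsection{Linear Decoders}

\begin{theorem}\label{linear}
Let $D_T^{\mathrm{lin}}(\Nf)$ be defined as $D_T(\Nf)$, with affine decoders $f_t$ and arbitrary encoders. For every $P$ and every $\Nf>0$,
\[
\liminf_{T\to\infty}D_T^{\mathrm{lin}}(\Nf)\ge(a^2-1)\Nf .
\]
\end{theorem}
\begin{pf}
The argument is given in the Appendix.
\end{pf}

By Theorems \ref{upper} and \ref{linear}, for every $S>a^2-1$ linear decoders lose at least a positive power of $\Nf$ as $\Nf\to\infty$. The scheme of \cite[Theorem 5]{gattami} has a linear decoder. It is therefore not optimal when $|a|>1$, $S>a^2-1$, $\Nf$ is large and the horizon is long enough.

\subsection{Noisy Measurements of the State}
The reduction to the Kalman estimate used in \cite{gattami} also applies here.

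\begin{cor}
Theorems \ref{upper}--\ref{exact} remain true if the transmitter observes $x(t)+n_{\mathrm m}(t)$ instead of $x(t)$, where $n_{\mathrm m}$ is independent white Gaussian noise of fixed variance. The scheme is then applied to the transmitter's Kalman estimate $\breve x(t)$.
\end{cor}
\begin{pf}
The difference $x(t)-\breve x(t)$ has bounded variance. The increments $\breve x(t+1)-a\breve x(t)$ are independent centered Gaussian variables of bounded variance, and $\Var\breve x(km)\ge A^{2k}/K_0$ for $k\ge1$ and large $m$. The proofs of Lemma \ref{tree} and Theorem \ref{upper} use nothing else about the source. For Theorem \ref{lower}, adjoin $n_{\mathrm m}$ to the variables $\mathcal P$ and $\Omega$ in the Appendix.
\end{pf}

\section{Conclusions}
We determined the exponent with which the optimal tracking error of an unstable scalar source grows in the variance of the noise on the returned estimate, for rates $\ln|a|$ from the critical rate up to capacity. The exponent lies strictly between $\frac12$ and 1 and is fixed by the sphere-packing exponent of the forward channel. With a linear decoder, the error is at least proportional to the variance.

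For $S>S_{\mathrm c}$ our bounds are separated by the classical gap between $\Er$ and $\Esp$, unless both give exponent zero. We have not identified the factor $\Nf^{o(1)}$. Our scheme uses rare symbols of large amplitude, so the answer under a hard amplitude limit may be different.

\begin{thebibliography}{99}
\bibitem{gattami} A. Gattami, ``Optimal communication of states of dynamical systems over Gaussian channels with noisy feedback: The scalar case,'' arXiv:1506.00484, 2015.
\bibitem{bansal} R. Bansal and T. Ba\c{s}ar, ``Simultaneous design of communication and control strategies for stochastic systems with feedback,'' in \emph{Lecture Notes in Control and Information Sciences}, vol. 111, Springer, 1988.
\bibitem{tatikonda} S. Tatikonda, A. Sahai, and S. Mitter, ``Stochastic linear control over a communication channel,'' \emph{IEEE Trans. Automat. Control}, vol. 49, no. 9, 2004.
\bibitem{han} B. Han, O. Sabag, V. Kostina, and B. Hassibi, ``Coded Kalman filtering over Gaussian channels with feedback,'' arXiv:2310.11747, 2023.
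\bibitem{sm1} A. Sahai and S. Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 8, 2006.
\bibitem{sm2} A. Sahai and S. Mitter, ``Source coding and channel requirements for unstable processes,'' arXiv:cs/0610143, 2006.
\bibitem{forney} G. D. Forney, ``Convolutional codes II: Maximum-likelihood decoding,'' \emph{Information and Control}, vol. 25, no. 3, 1974.
\bibitem{pinsker} M. S. Pinsker, ``Bounds on the probability and of the number of correctable errors for nonblock codes,'' \emph{Problemy Peredachi Informatsii}, vol. 3, no. 4, 1967.
\bibitem{sahai1} A. Sahai, ``Why do block length and delay behave differently if feedback is present?'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 5, 2008.
\bibitem{sahai2} A. Sahai, ``Anytime coding on the infinite bandwidth AWGN channel: A sequential semi-orthogonal optimal code,'' arXiv:cs/0610151, 2006.
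\bibitem{klw} Y.-H. Kim, A. Lapidoth, and T. Weissman, ``The Gaussian channel with noisy feedback,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2007.
\bibitem{kramer} A. J. Kramer, ``Improving communication reliability by use of an intermittent feedback channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 15, no. 1, 1969.
\bibitem{martins} N. C. Martins and T. Weissman, ``Coding for additive white noise channels with feedback corrupted by quantization or bounded noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 9, 2008.
\bibitem{shannon} C. E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol. 38, 1959.
\bibitem{gallager} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
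\bibitem{tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{duncan} T. E. Duncan, ``On the calculation of mutual information,'' \emph{SIAM J. Appl. Math.}, vol. 19, no. 1, 1970.
\bibitem{bergmans} P. P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, no. 2, 1974.
\bibitem{pv} Y. Polyanskiy and S. Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 1, 2014.
\bibitem{ks} I. Karatzas and S. E. Shreve, \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer, 1991.
\end{thebibliography}

\section*{Appendix}

\subsection*{Proof of Lemma \ref{tree}}
\emph{The digits.} Put $G_1=X_1/A$ and $G_k=(X_k-AX_{k-1})/A$ for $k\ge2$. These are independent centered Gaussian variables with variance at most $V_0+b^2/(a^2-1)$. For $A\ge2$,
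\begin{equation}\label{size}
|j_k|\le A(1+|G_k|).
\end{equation}
The sequence $j^k$ determines $[X_k]$, and $\Var X_k\ge b^2A^{2k}/a^2$ for $k\ge1$. Hence, with $\omega_0=1$,
\begin{equation}\label{spread}
\omega_k:=\max_v\Pr(j^k=v)\le K_0A^{-k}.
\end{equation}

\emph{A random code.} Choose $E<E_2<E_1<\Er(S)$. Then choose $\rho$, $\theta$ and $P'<P$ such that $E_0-\rho R>E_1$, where $E_0=E_0(\rho,\theta,P'/N)$. Let $\mu$ be the law $\mathcal N(0,P'I_{m-1})$ conditioned on $\big||c|^2-(m-1)P'\big|\le\sqrt m$. Draw a label $c(v)$ from $\mu$, independently for every nonempty finite integer sequence $v$.

By the central limit theorem, the probability of the conditioning event stays bounded away from zero. The density of $\mu$ with respect to $\mathcal N(0,P'I_{m-1})$ is therefore at most
\[
\exp\Big(\frac{\theta}{2P'}\big(|c|^2-(m-1)P'\big)+K_0\sqrt m\Big).
\]
Let $\varphi$ be the density of $\mathcal N(0,NI_{m-1})$. Inserting this bound and evaluating the Gaussian integrals coordinate by coordinate, as in \cite[Section 7.4]{gallager}, gives
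\begin{equation}\label{Gamma}
\Gamma:=\int\Big(\int\varphi(y-c)^{1/(1+\rho)}\mu(dc)\Big)^{1+\rho}dy\le e^{-mE_0+K_0\sqrt m}.
\end{equation}

Let $Y_i$ be the first $m-1$ outputs of frame $i$. After frame $k$ the receiver finds a sequence $\hat v\in\mathbb Z^k$ that maximizes the score
\[
\sigma(v)=\prod_{i=1}^k\varphi(Y_i-c(v^i))\,e^{-(1+\rho)|v_i|/A}.
\]
A maximizer exists because $\varphi$ is positive and bounded.

Let $\mathcal V_{s,k}$ be the set of $v\in\mathbb Z^k$ that first differ from $j^k$ at index $s$. Let $\pi_{s,k}$ be the probability, given the code, that $\sigma(v)\ge\sigma(j^k)$ for some $v\in\mathcal V_{s,k}$. The indicator of this event is at most
\[
\Big(\sum_{v\in\mathcal V_{s,k}}\big(\sigma(v)/\sigma(j^k)\big)^{1/(1+\rho)}\Big)^{\rho}.
\]
Average first over the labels off the true path, using Jensen's inequality and $\sum_{v\in\mathbb Z}e^{-|v|/A}\le3A$. Then average over the true labels and the channel noise. With $\kappa=k-s+1$, we obtain for large $m$
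\begin{equation}\label{mean}
\E\pi_{s,k}\le\big((3A)^\rho\Gamma\big)^\kappa\,\E\prod_{i=s}^ke^{\rho|j_i|/A}
\le(K_0A^\rho\Gamma)^\kappa\le e^{-\kappa mE_1}.
\end{equation}
The last two steps use (\ref{size}) and (\ref{Gamma}).

\emph{Fixing one code.} Write $\pi_{s,k}=\sum_u\Pr(j^{s-1}=u)\,\pi_{s,k}(u)$, where $\pi_{s,k}(u)\in[0,1]$ is the same probability conditioned on $j^{s-1}=u$. It depends only on the labels of proper extensions of $u$. The terms are thus independent, and $\Var\pi_{s,k}\le\omega_{s-1}$. The inequalities of Markov and Chebyshev, with (\ref{mean}), give
\[
\Pr\big(\pi_{s,k}>2e^{-\kappa mE_2}\big)\le\min\big\{e^{-\kappa m(E_1-E_2)},\ \omega_{s-1}e^{2\kappa mE_2}\big\}.
\]
Bound the minimum by a geometric mean with weight $\vartheta>0$ on the second term, where $2\vartheta E_2<(1-\vartheta)(E_1-E_2)$. By (\ref{spread}), the result is summable over $s,\kappa\ge1$. By the Borel--Cantelli lemma, almost every code has a finite $K$ such that
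\begin{equation}\label{good}
\pi_{s,k}\le Ke^{-(k-s+1)mE_2}\qquad\text{for all }s\le k .
\end{equation}

The power of coordinate $i$ in frame $k$ is $\sum_v\Pr(j^k=v)c_i(v)^2$. Over the ensemble, its mean is at most $P'+\sqrt m/(m-1)$ by symmetry, and its variance is at most $K_0m^2\omega_k$. For large $m$, the probability that any of these powers exceeds $P$ is therefore at most $K_0m^3\sum_{k\ge1}A^{-k}<1$. Fix a code that meets all the power constraints and (\ref{good}).

\emph{Second moments.} For this code, $\Pr(\hat v_i\ne j_i)\le\sum_{s\le i}\pi_{s,k}\le Ke^{-(k-i)mE_2}$. Put $L=A(k-i+1)$. Let $\hat j_{i|k}=\hat v_i$ if $|\hat v_i|\le L$, and $\hat j_{i|k}=0$ otherwise. Then
\[
|\hat j_{i|k}-j_i|^2\le4L^2\,\mathbf 1\{\hat v_i\ne j_i\}+4j_i^2\,\mathbf 1\{|j_i|>L\}.
\]
By (\ref{size}), the mean of the last term is at most $Ke^{-(k-i)^2/K}$. Since $E_2>E$, this proves (\ref{digit}).

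\subsection*{Proof of Theorem \ref{upper}}
Choose $0<E<\min\{\Er(S),2R\}$ with $1-E/(2R)<\beta$. Fix a code from Lemma \ref{tree} with $A\ge9$. Its symbols do not depend on the feedback, so (\ref{digit}) holds in the closed loop. Suppose that the depth satisfies
\begin{equation}\label{depth}
A^{2\ell}\ge\ell^2\Nf ,
\end{equation}
and put $p=e^{-\ell mE}$.

\emph{The error of the rebuilt state.} Define
\[
\varepsilon_k=r_k-q_{k-\ell}\in\mathbb Z,\qquad
\phi_k=\sum_{i=k-\ell+1}^kA^{k-\ell-i}(\hat j_{i|k}-j_i),
\]
and let $\Phi_k$ be the sum of the absolute values of the terms of $\phi_k$. Since $Ae^{-mE/2}>1$, Minkowski's inequality and (\ref{digit}) give
\begin{equation}\label{Phi}
\E\Phi_k^2\le K\Big(A^{-\ell}\sum_{i=0}^{\ell-1}A^ie^{-imE/2}\Big)^2\le Kp .
\end{equation}
The integers $\delta_i=\hat q_{i|k}-q_i$ satisfy $\delta_{k-\ell}=\varepsilon_k$ and
\[
\delta_i=A\delta_{i-1}+(\hat j_{i|k}-j_i)+\eta_i ,
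\]
where the rounding term has $|\eta_i|\le1$ and vanishes if $\delta_{i-1}=0$. It follows that
\begin{equation}\label{split}
\hat q_{k|k}-q_k=A^\ell(\varepsilon_k+\phi_k+\psi_k),\qquad
|\psi_k|\le\tfrac18\min\{1,\,|\varepsilon_k|+\Phi_k\}.
\end{equation}
To check the bound, let $i_0\ge k-\ell$ be the first index with $\delta_{i_0}\ne0$; if there is none, then $\psi_k=0$. We have $|\psi_k|\le A^{k-\ell-i_0}/(A-1)$, and $A^{k-\ell-i_0}$ is at most both $1$ and $|\varepsilon_k|+\Phi_k$.

\emph{The correction.} Put
\[
\nu_k=A^{-\ell-1}\nf((k+1)m),\qquad \nu_k'=n((k+2)m-1)/\ell .
\]
Since $\hat x((k+1)m)=A\hat q_{k|k}$, equations (\ref{enc}), (\ref{dec}) and (\ref{split}) give
\[
u_k=\varepsilon_k+[\phi_k+\psi_k+\nu_k],\qquad\hat u_k=u_k+[\nu_k'].
\]
Let $\Psi_k=\Phi_k+|\nu_k|\mathbf 1\{|\nu_k|>\frac18\}$, so that $|\phi_k+\psi_k+\nu_k|\le\Psi_k+\frac14$. The rounded value is zero if $\Psi_k<\frac14$. Otherwise its modulus is at most $\Psi_k+\frac34\le4\Psi_k$.

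By (\ref{depth}), the Gaussian variables $\nu_k$ and $\nu'_k$ have variance at most $K/\ell^2$. Hence $|\nu_k|\mathbf 1\{|\nu_k|>\frac18\}$ and $[\nu_k']$ have second moments at most $Ke^{-\ell^2/K}\le Kp$. With (\ref{Phi}), this gives
\begin{equation}\label{resid}
\E(u_k-\varepsilon_k)^2+\E(\hat u_k-\varepsilon_k)^2\le Kp .
\end{equation}
No bound on $\varepsilon_k$ was used to obtain (\ref{resid}).

Now $r_k-\hat u_k$ differs from $q_{k-\ell}$ by the integer $\varepsilon_k-\hat u_k$. The update of $r_k$ therefore gives
\[
|\varepsilon_{k+1}|\le(A+1)|\hat u_k-\varepsilon_k|+|\hat j_{k+1-\ell|k+1}-j_{k+1-\ell}| .
\]
By (\ref{digit}), (\ref{resid}) and $\varepsilon_0=0$, we conclude that $\E\varepsilon_k^2\le Kp$ and $\E u_k^2\le Kp$ for every $k\ge0$.

\emph{Power and distortion.} The correction symbol has power at most $K\ell^2e^{-\ell mE}$. This is at most $P$ for all $\ell\ge\ell_0$, where $\ell_0$ does not depend on $\Nf$.

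For $t$ in frame $k+1$, the variable $x(t)-a^{t-km}q_k$ has second moment at most $K$. The errors at times $t<2m$ are bounded in the same way. Thus (\ref{Phi}) and (\ref{split}) give
\[
\sup_t\E\tilde x(t)^2\le K(1+A^{2\ell}p)\le K\,(A^{2\ell})^{1-E/(2R)} .
\]
Take the least $\ell\ge\ell_0$ that satisfies (\ref{depth}). Then $A^{2\ell}\le K(1+\Nf)\ln^2(2+\Nf)$, and the stated bound follows. We may take $\beta<1$ because $\Er(S)>0$.

\subsection*{Proof of Theorem \ref{lower}}
We need two lemmas. The first shows that when the error is small, the channel inputs are almost independent of the recent channel noise, whatever the receiver tries to signal.

\begin{lemma}\label{leak}
For any scheme (\ref{model}) and any window $\I=\{s,\dots,t\}\subseteq\{1,\dots,T\}$,
\begin{equation}\label{leak1}
I(n_\I;\,x^T,y^{s-1},z_\I)\le\frac12\sum_{i\in\I}\ln\Big(1+\frac{\E\tilde x(i)^2}{\Nf}\Big).
\end{equation}
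Let $n'_\I$ be a copy of $n_\I$ that is independent of everything else. Then
\begin{equation}\label{leak2}
\Pr\Big(|x(t)-f_t(y^{s-1},z_\I+n_\I')|>\sqrt{\Nf}\Big)\le\frac3{\Nf}\sum_{i\in\I}\E\tilde x(i)^2 .
\end{equation}
Here and below, $f_t$ ignores the entry at time $t$.
\end{lemma}
\begin{pf}
We may assume that the errors have finite second moments. Let $\mathcal P=(x^T,y^{s-1},\yf^{s-1})$, which is independent of $n_\I$. The vector $z_\I$ is a function of $\mathcal P$ and $(\yf)_\I$. So the left side of (\ref{leak1}) is at most
\[
I(n_\I;(\yf)_\I\mid\mathcal P)=\sum_{i\in\I}\Big(h(\yf(i)\mid\mathcal P,\yf^{i-1})-h(\yf(i)\mid\mathcal P,\yf^{i-1},n_\I)\Big).
\]
The first entropy is at most $h(\yf(i)-x(i))\le\frac12\ln\big(2\pi e(\Nf+\E\tilde x(i)^2)\big)$. In the second, the conditioning determines $\hat x(i)$ and is independent of $\nf(i)$, so the entropy equals $\frac12\ln(2\pi e\Nf)$. This proves (\ref{leak1}).

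The left side of (\ref{leak1}) is the divergence of the law of $(x^T,y^{s-1},z_\I,n_\I)$ from that of $(x^T,y^{s-1},z_\I,n'_\I)$. Proposition \ref{hell} and the bound $\Pr(|\tilde x(t)|>\sqrt{\Nf})\le\E\tilde x(t)^2/\Nf$ now give (\ref{leak2}).
\end{pf}

The second lemma turns the output of a noisier channel into an imitation of the true output. It assumes nothing about power. Its proof uses the pathwise form of Duncan's identity \cite{duncan}, the entropy power argument of Bergmans \cite{bergmans}, and a variance bound of the kind used in \cite{pv}.

\begin{lemma}\label{sim}
Let $S'>a^2-1$ and $N'=NS'/(a^2-1)$. Let $J$ take at most $e^{dR}$ values, and let $Z\in\mathbb R^d$ be a function of $J$. Let $\xi\sim\mathcal N(0,N'I)$ and $n'\sim\mathcal N(0,NI)$ be independent of $J$. There is a function $Y$ of $Z+\xi$ and independent randomness such that, for every measurable set $F$ and every $u>0$,
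\begin{equation}\label{simeq}
\Pr\big((J,Y)\in F\big)\le e^{d\Esp(S')+u}\,\Pr\big((J,Z+n')\in F\big)+\frac{K_1\sqrt d}{u}.
\end{equation}
The constant $K_1$ depends only on $a$ and $S'$.
\end{lemma}
\begin{pf}
\emph{Construction.} Divide all vectors by $\sqrt{NS'}$. Then $N=1/S'$ and $N'=1/\tau_1$, where $\tau_1=a^2-1$. Add an independent Brownian bridge on $[0,\tau_1]$ to $\tau(Z+\xi)$. This produces the process
\[
V_\tau=\tau Z+B_\tau,\qquad0\le\tau\le\tau_1,
\]
where $B$ is a standard Brownian motion in $\mathbb R^d$, independent of $J$. Put $\hat Z_\tau=\E\{Z|V_\tau\}$ and $\Delta_\tau=Z-\hat Z_\tau$. Both are bounded. Let $\lambda$ solve (\ref{lambda}) with $S'$ in place of $S$, and put
\[
\rho_\tau=\frac{\lambda(1+\tau)}{1-\lambda(1+\tau)} .
\]
This function is positive and increasing. By (\ref{lambda}) and (\ref{integral}),
\begin{equation}\label{two}
\int_0^{\tau_1}(1+\rho_\tau)^2d\tau=S',\qquad
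\frac12\int_0^{\tau_1}\frac{\rho_\tau^2}{1+\tau}\,d\tau=\Esp(S').
\end{equation}
Define
\[
Y=\frac1{S'}\int_0^{\tau_1}(1+\rho_\tau)\big(dV_\tau+\rho_\tau\hat Z_\tau\,d\tau\big)
=Z+\frac1{S'}\int_0^{\tau_1}(1+\rho_\tau)\,d\tilde B_\tau ,
\]
where $d\tilde B_\tau=dB_\tau-\rho_\tau\Delta_\tau d\tau$. Let
\[
\Lambda=\frac12\int_0^{\tau_1}\rho_\tau^2|\Delta_\tau|^2d\tau-\int_0^{\tau_1}\rho_\tau\Delta_\tau\cdot dB_\tau .
\]
Apply Girsanov's theorem \cite[Section 3.5]{ks} conditionally on $J$. Under the measure with density $e^{-\Lambda}$, the law of $J$ is unchanged and $\tilde B$ is a Brownian motion independent of $J$. Under that measure, (\ref{two}) shows that $(J,Y)$ has the law of $(J,Z+n')$. It therefore suffices to prove
\begin{equation}\label{tail}
\Pr\big(\Lambda>d\Esp(S')+u\big)\le K_1\sqrt d/u .
\end{equation}

\emph{Removing the noise.} Let $\imath_\tau$ be the logarithm of the ratio of the posterior probability of $J$ given $V_\tau$ to its prior probability. Explicitly,
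\[
\imath_\tau=Z\cdot V_\tau-\frac\tau2|Z|^2-\ln\sum_j\Pr(J=j)\,e^{Z(j)\cdot V_\tau-\tau|Z(j)|^2/2}.
\]
It\^o's formula gives $d\imath_\tau=\Delta_\tau\cdot dB_\tau+\frac12|\Delta_\tau|^2d\tau$, with $\imath_0=0$. In particular,
\[
\E\int_0^{\tau_1}|\Delta_\tau|^2d\tau=2I(J;V_{\tau_1})\le2dR .
\]
Let $\nu$ be the positive measure on $[0,\tau_1]$ with $\nu([0,\tau])=\rho_\tau^2$. Integration by parts gives
\[
\Lambda=\int(\imath_{\tau_1}-\imath_\tau)\,\nu(d\tau)-\int_0^{\tau_1}(\rho_\tau+\rho_\tau^2)\,\Delta_\tau\cdot dB_\tau .
\]
The last integral has second moment at most $Kd$. Given $J$, the variable $\imath_\tau$ is a function of $B_\tau$ with gradient $\Delta_\tau$. For $\tau>0$, Proposition \ref{poincare} yields
\[
\E\Var(\imath_\tau|J)\le\tau\,\E|\Delta_\tau|^2\le\tau\,\E|Z-V_\tau/\tau|^2=d .
\]
Therefore
\begin{equation}\label{conc}
\E|\Lambda-\bar\Lambda(J)|\le K\sqrt d,\qquad\text{where}\quad
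\bar\Lambda(J)=\int\E\{\imath_{\tau_1}-\imath_\tau\mid J\}\,\nu(d\tau).
\end{equation}

\emph{Bounding $\bar\Lambda$.} Let $\mathcal B$ be an event determined by $J$, of probability $\alpha>0$. Let $I_{\mathcal B}(\tau)$ be the mutual information between $J$ and $V_\tau$ under the law conditioned on $\mathcal B$. The difference $\E\{\imath_\tau|\mathcal B\}-I_{\mathcal B}(\tau)$ is the divergence of the conditional law of $V_\tau$ from its unconditional law. It lies in $[0,\ln(1/\alpha)]$.

Put $\chi=e^{2I_{\mathcal B}(\tau_1)/d}$. The bound on the number of values of $J$ gives $\chi\le a^2=1+\tau_1$. Given $\mathcal B$, the vector $V_\tau/\tau$ has the law of $V_{\tau_1}/\tau_1$ plus independent Gaussian noise of variance $1/\tau-1/\tau_1$ per coordinate. Proposition \ref{epi} gives
\[
e^{2I_{\mathcal B}(\tau)/d}\ge1+(\chi-1)\tau/\tau_1 .
\]
The ratio of $\chi$ to the right side is nondecreasing in $\chi$, so
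\[
I_{\mathcal B}(\tau_1)-I_{\mathcal B}(\tau)\le\frac d2\ln\frac{1+\tau_1}{1+\tau}.
\]
Integrating against $\nu$ and using (\ref{two}), we obtain
\[
\E\{\bar\Lambda(J)|\mathcal B\}\le d\Esp(S')+\rho_{\tau_1}^2\ln(1/\alpha).
\]
Apply this to $\mathcal B=\{\bar\Lambda(J)>d\Esp(S')+u/2\}$. It shows that this event has probability at most $\exp(-u/(2\rho_{\tau_1}^2))\le2\rho_{\tau_1}^2/u$. Together with (\ref{conc}) and Markov's inequality, this proves (\ref{tail}).
\end{pf}

We now prove the theorem. As in \cite{pinsker,sahai1}, we send the inputs through a channel of capacity below $R$ and reveal the past to the decoder.

Fix $S'>S$ and let $N'$ be as in Lemma \ref{sim}. Then
\[
C':=\tfrac12\ln(1+P/N')<R .
\]
Consider a scheme of horizon $T$ with $\sum_t\E z(t)^2\le TP$ and finite average error $\bar D$. Run it as in (\ref{model}). In addition, let $v(t)=z(t)+\xi(t)$ for $1\le t\le T$, where $\xi$ is independent white Gaussian noise of variance $N'$. The signal $v$ does not enter the loop.

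\emph{Reduction to finitely many source paths.} Let $m$ be even, $A=a^m$, $M=\lfloor A\rfloor$ and $X_k=x(km)$. The variables $W_k=X_k-AX_{k-1}$ are independent and Gaussian, with variance $b^2(A^2-1)/(a^2-1)$. Write
\[
W_k=MQ_k+J_k+U_k,\qquad Q_k\in\mathbb Z,\quad J_k\in\{0,\dots,M-1\},\quad U_k\in[0,1).
\]
The variable $W_k$ is a linear form in the block $(w((k-1)m),\dots,w(km-1))$. Let $W_k^\perp$ be the component of the block orthogonal to that form. It is independent of $W_k$.

Let $\Omega$ consist of $x(0)$, the noises $n$ and $\nf$, and all the triples $(Q_k,U_k,W_k^\perp)$. Every signal in (\ref{model}) up to time $km$ is a function of $(\Omega,J^k)$. Moreover,
\begin{equation}\label{ent}
H(J_k|\Omega,J^{k-1})=H(J_k|Q_k,U_k)=h(W_k)-H(Q_k)-h(U_k|Q_k)\ge mR-K_0 .
\end{equation}
Here $h(U_k|Q_k)\le0$, and $H(Q_k)\le K_0$ because $\E|Q_k|\le K_0$.

\emph{Decoding from $v$.} Let $\ell\ge1$ be the least integer with $A^{\ell-1}\ge\sqrt{\Nf}$. Put $d=\ell m$ and $L=\lfloor T/m\rfloor-\ell+1$, and take $T$ so large that $L\ge1$. For $1\le k\le L$, consider the window
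\[
\I_k=\{s,\dots,t\},\qquad s=(k-1)m+1,\quad t=(k-1+\ell)m ,
\]
which has length $d$. Given $(\Omega,J^{k-1})$, the outputs $y^{s-1}$ are fixed. The input $z_{\I_k}$ and the state $x(t)$ are then functions of $(J_k,\dots,J_{k+\ell-1})$, which takes at most $M^\ell\le e^{dR}$ values.

Apply Lemma \ref{sim} to $v_{\I_k}$ conditionally on $(\Omega,J^{k-1})$, and call the resulting vector $Y_k$. The construction is explicit and is measurable in the conditioning variables. Let
\[
p_k=\Pr\big(|x(t)-f_t(y^{s-1},Y_k)|>\sqrt{\Nf}\big).
\]
Average (\ref{simeq}) over the conditioning and use (\ref{leak2}). Each time lies in at most $\ell$ windows, so
\begin{equation}\label{pupper}
\bar p:=\frac1L\sum_{k=1}^Lp_k\le e^{d\Esp(S')+u}\,\frac{3\ell T}{L}\,\frac{\bar D}{\Nf}+\frac{K_1\sqrt d}u .
\end{equation}

\emph{This decoder must often fail.} We have
\[
A^{1-\ell}x(t)-AX_{k-1}=W_k+\sum_{i=1}^{\ell-1}A^{-i}W_{k+i},
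\]
and the last sum has variance at most $b^2/(a^2-1)$. Hence $A^{1-\ell}f_t(y^{s-1},Y_k)-AX_{k-1}$ lies within distance $m$ of $W_k$, except with probability at most $p_k+K_0/m^2$. This gives a list of at most $2m+1$ candidates for $J_k$, computed from $(\Omega,J^{k-1},Y_k)$.

The vector $Y_k$ is computed from $(\Omega,J^{k-1},v)$ and independent randomness. Proposition \ref{fano} and (\ref{ent}) therefore give
\[
I(J_k;v\mid\Omega,J^{k-1})\ge(1-p_k)mR-K_0\ln m .
\]
By the chain rule, the sum of the left sides over $k$ is at most $I(z;v)\le TC'$. This is the only use of the power constraint. Thus
\begin{equation}\label{plower}
\bar p\ge1-\frac{T}{Lm}\,\frac{C'}R-\frac{K_0\ln m}{mR}.
\end{equation}

\emph{Conclusion.} Fix $m$, independently of $\Nf$, so that
\[
2\delta:=1-\frac{C'}R-\frac{K_0\ln m}{mR}>0 .
\]
Take $u=K_1\sqrt d/\delta$. Combine (\ref{pupper}) and (\ref{plower}), take the infimum over schemes, and let $T\to\infty$, so that $T/L\to m$. The result is
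\[
\liminf_{T\to\infty}D_T(\Nf)\ge\frac{\delta\Nf}{3d}\exp\Big(-d\Esp(S')-\frac{K_1\sqrt d}\delta\Big).
\]
As $\Nf\to\infty$ we have $d=\ln\Nf/(2R)+O(1)$. The right side is therefore $\Nf^{1-\Esp(S')/(2R)-o(1)}$. By continuity of $\Esp$, we can choose $S'>S$ with $1-\Esp(S')/(2R)>\beta$, and the theorem follows.

\subsection*{Proof of Theorem \ref{linear}}
Suppose that, for arbitrarily large $T$, some admissible scheme with affine decoders has average error at most a fixed number $\bar D>0$. Let $\I=\{1,\dots,T\}$ and write $\hat x(T)=\alpha+f\cdot y_\I$, with $\alpha$ and $f$ deterministic. We have
\[
\Var\hat x(T)\le|f|^2T(P+N),\qquad \Var x(T)\ge b^2a^{2T-2},\qquad \E\tilde x(T)^2\le T\bar D .
\]
The triangle inequality for standard deviations gives
\[
|f|\ge\frac{|b||a|^{T-1}-\sqrt{T\bar D}}{\sqrt{T(P+N)}} .
\]

The variable $f\cdot n_\I$ is Gaussian with variance $N|f|^2$. The quantity $x(T)-\alpha-f\cdot z_\I$ estimates it with error $\tilde x(T)$. Hence
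\[
I(n_\I;x^T,z_\I)\ge\frac12\ln\frac{N|f|^2}{T\bar D}\ge TR-O(\ln T).
\]
By (\ref{leak1}) and the concavity of the logarithm, the left side is at most $\frac T2\ln(1+\bar D/\Nf)$. Dividing by $T$ and letting $T\to\infty$ gives $\bar D\ge(a^2-1)\Nf$.

\end{document}
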